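# Tight Lower Bounds for Counting and Sampling Almost Markov Equivalent DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DAGs with a given skeleton and given v-structures can be counted and sampled in polynomial time. We determine how much error in the v-structures this result tolerates. Exact counting is #P-complete as soon as the v-structures at a single vertex may be wrong. With $k$ such vertices, sampling in the chordal case takes time $n^{O(k)}$, and an exponent $o(k)$ would carry over to $k$-Clique. If v-structure tests err independently, sampling is NP-hard even at error probability $\exp(-n^{1-\varepsilon})$, whereas it is polynomial at $n^{-\Omega(n)}$.

## 1 Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class (MEC), which is specified by a skeleton and a set of v-structures (Verma and Pearl 1990). The remaining uncertainty is measured by counting the class and explored by sampling from it. Wienöbst, Bannach, and Liśkiewicz (2021) solved both problems in polynomial time with their *Clique-Picking* algorithm.

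In practice, v-structures come from statistical tests, which can fail even when the skeleton is right (Ramsey, Spirtes, and Zhang 2006). One would therefore like to count and sample the DAGs that have *almost* the reported v-structures. We ask how far the polynomial-time result extends in this direction.

Earlier extensions take the v-structures to be correct. They cover interventional classes (Wienöbst et al. 2023) and improve the run time (Liu, He, and Guo 2025). Prescribing further edge directions makes counting #P-complete (Wienöbst et al. 2021), though it is fixed-parameter tractable in the amount of knowledge per clique (Sharma 2023). That hardness comes from linear extensions, which are easy to sample (Karzanov and Khachiyan 1991). Radhakrishnan, Solus, and Uhler (2017) group the classes on a skeleton by their number of v-structures, and Arenas, Schild, and Subercaseaux (2026) prove that counting perfect elimination orderings of split graphs is #P-complete. To our knowledge, the problems below have not been classified before.

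We consider three error models and give an algorithm and a matching lower bound for each. In the *chordal case*, the reported class has no v-structures. This is the case at the heart of Clique-Picking.

| Errors | Task | Upper bound | Lower bound |
|---|---|---|---|
| at $k$ vertices | exact counting | polynomial for $k=0$ (known) | #P-complete for $k=1$, on split graphs |
| at $k$ vertices | sampling, approximate counting | $n^{O(k)}$, chordal case | as hard as $k$-Clique, chordal case |
| in $k$ triples | all three tasks | $n^{3k+O(1)}$ | as hard as $k$-Clique; W[1]-hard in the chordal case |
| independent, probability $p$ | sampling, approximate counting | polynomial for $p\le n^{-\Omega(n)}$ | NP-hard for $\exp(-n^{1-\varepsilon})\le p\le\frac12-n^{-2+\varepsilon}$, chordal case |

The sampling lower bounds have a common cause. An additional v-structure permits an additional source, which can multiply the size of a class by an exponential factor. A typical DAG spends its errors where they gain the most, and so solves an optimization problem.

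We state these bounds as reductions from Clique. They do not use the Exponential Time Hypothesis, whose refutation was recently reported (see MIT Hardness Group et al. 2026).

Section 2 defines the error models. Section 3 treats exact counting, and Sec. 4 presents our sampling algorithm. In Sec. 5 we prove the lower bounds in terms of $k$, and Sec. 6 deals with independent errors. The main text sketches the arguments, and the appendix gives full proofs.

## 2 Preliminaries

Graphs have $n$ vertices, and $N(v)$ is the neighborhood of $v$. An *unshielded triple* is an induced path $a-c-b$, with *center* $c$. It is a *v-structure* if it is oriented $a\to c\leftarrow b$. A vertex set of a DAG is *ancestral* if it contains the parents of its members.

A UCCG is an undirected connected chordal graph. An AMO of an undirected graph is an acyclic orientation without v-structures. A *split graph* is a graph whose vertices split into a clique and an independent set. Split graphs are chordal.

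We use two results of Wienöbst et al. (2021). The first is their Theorem 5. The second is their Lemma 7 together with the claims proving their Proposition 3.

**Fact 1.** *An MEC can be counted and uniformly sampled in polynomial time.*

**Fact 2.** *Given a UCCG, one can compute in polynomial time, for each maximal clique $K$, a chain $\mathrm{FP}(K)$ of proper subsets of $K$ with the following property. Every AMO has exactly one ancestral maximal clique $K$ whose induced order has no prefix in $\mathrm{FP}(K)$.*

**Definition 1.** Let $D$ be a DAG and $\alpha$ an acyclic orientation of its skeleton. An *error* of $\alpha$ is an unshielded triple that is a v-structure in exactly one of $\alpha$ and $D$. A vertex is *faulty* if it is the center of an error.

1. $\mathcal T_k(D)$ is the set of all $\alpha$ with at most $k$ errors.
2. $\mathcal V_k(D)$ is the set of all $\alpha$ with at most $k$ faulty vertices, and $\mathcal V(D,X)$ is the set of those whose faulty vertices lie in $X$.
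3. $Z_\beta(D)=\sum_\alpha\exp(-\beta\,\mathrm{err}(\alpha))$, where $\mathrm{err}(\alpha)$ is the number of errors. The corresponding distribution on orientations is $\mu_\beta$.

Both $\mathcal T_0(D)$ and $\mathcal V_0(D)$ equal the MEC of $D$. To interpret $\mu_\beta$, take the uniform prior on acyclic orientations and test each triple independently with error probability $p<1/2$. If the tests report the v-structures of $D$, the posterior is $\mu_\beta$ with $\beta=\ln\frac{1-p}{p}$.

In the chordal case, $D$ is an AMO of a UCCG $G$. Errors are then simply v-structures, and we write $G$ in place of $D$.

**Proposition 1.** *$\mathcal T_k(D)$ can be counted and uniformly sampled in time $n^{3k+O(1)}$.*

This follows by running Clique-Picking on each class within reach. For faulty vertices, there are too many classes to do so.

**Example 1.** A star $G$ with $\ell$ leaves has $\ell+1$ AMOs. The set $\mathcal V_1(G)$ contains all $2^\ell$ orientations, which form $2^\ell-\ell$ classes. ⋄

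## 3 Counting with One Faulty Vertex

Attaching leaves lets us choose which vertex is faulty.

**Lemma 1.** *Let $D^\ell$ arise from $D$ by giving a vertex $x$ exactly $\ell$ new leaves as children. There are integers $0\le a,b\le n!$, independent of $\ell$, with*
$$|\mathcal V_1(D^\ell)|=2^\ell\,|\mathcal V(D,\{x\})|+a+b\ell .$$

If $x$ is adjacent to all other vertices, its parents can be any ancestral set of the remaining DAG. Counting these sets is hard.

**Theorem 1.** *Computing $|\mathcal V_1(G)|$ for connected split graphs $G$ is #P-complete under polynomial-time Turing reductions.*

*Sketch of Proof.* The clique holds the vertices of a graph $H$, and the independent set holds copies of its edges. Two interpolations in the style of Valiant (1979) recover the number of independent sets of $H$. □

Outside the chordal case, even approximation inherits the difficulty of #BIS, the problem of counting independent sets in bipartite graphs (Dyer et al. 2004).

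**Proposition 2.** *There is an approximation-preserving reduction from #BIS to computing $|\mathcal V_1(D)|$ for arbitrary DAGs $D$.*

## 4 Clique-Picking with Faulty Vertices

Clique-Picking rests on the fact that the number of completions does not depend on the order of the picked clique. With $k$ faulty vertices this fails. We show that the nonzero counts still differ by a factor of at most $(n+1)^k$, so random orders suffice.

Fix a UCCG $G$, a set $X$ of $k\ge1$ vertices, and an acyclic orientation $\xi$ of $G[X]$. For $Y\subseteq X$, let $\overline Y$ consist of $Y$ and its ancestors in $\xi$. Put $G'=G-X$. An extension of $\xi$ to $G$ is given by an orientation $\alpha'$ of $G'$ and, for each $v\notin X$, a *label* $L(v)\subseteq N(v)\cap X$ listing its parents in $X$.

**Lemma 2.** *The extension lies in $\mathcal V(G,X)$ if and only if $\alpha'$ is acyclic and every $v\notin X$ satisfies:*

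- **(M)** *$L(v)$ and the parents of $v$ in $\alpha'$ together form a clique.*
- **(A)** *$\overline{L(u)}\cap N(v)\subseteq L(v)$ for $u=v$ and for every ancestor $u$ of $v$ in $\alpha'$.*

**Definition 2.** A *block* is a component of $G'$, or of $G'-K$ for a maximal clique $K$ of $G'$. The outside neighbors in $G'$ of a block $W$ form a clique $S$. For $Y=\overline Y$, let $F(W,Y)$ count the labeled acyclic orientations of $G'[W]$ such that, with all edges from $S$ directed into $W$, every $v\in W$ satisfies (M), satisfies (A) for $u\in W$, and satisfies

- **(Y)** $Y\cap N(v)\subseteq L(v)$.

There are $O(n^2)$ blocks. By Lemma 2, $|\mathcal V(G,X)|$ is the sum over $\xi$ of $\prod_WF(W,\emptyset)$, where $W$ ranges over the components of $G'$.

Fix an order of $S$, and let $K\supsetneq S$ be a maximal clique of the UCCG $G'[S\cup W]$. A permutation $\pi$ of $K\setminus S$ is *allowed* if the sequence $(S,\pi)$ has no prefix in $\mathrm{FP}(K)$. Define
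$$g(K,\pi)=\sum_L\ \prod_{W'}F(W',Y_{W'}).$$
Here $L$ ranges over the labelings of $K\setminus S$ that satisfy (M), (A), and (Y) for the order $(S,\pi)$, and $W'$ ranges over the components of $G'[W\setminus K]$. The set $Y_{W'}$ is the union of $Y$ and all $\overline{L(u)}$ such that $u$ occurs in $\pi$ no later than the last neighbor of $W'$.

**Proposition 3.** $F(W,Y)=\sum_K\sum_{\pi\text{ allowed}}g(K,\pi)$.

Call $\pi$ *sorted* if the labeling $L_0(v)=Y\cap N(v)$ satisfies (M) on $K\setminus S$. Put $g_0(K)=\prod_{W'}F(W',Y)$.

**Lemma 3.** *If $\pi$ is not sorted, then $g(K,\pi)=0$. Otherwise,*
$$g_0(K)\le g(K,\pi)\le(n+1)^kg_0(K).$$
*Sorted permutations can be counted and sampled in polynomial time. The fraction of them that is allowed is either $0$ or at least $n^{-k-1}$.*

**Algorithm 1.** For all blocks $W$ by increasing size, and all $Y=\overline Y$:

1. For each $K$ that has a sorted permutation, draw $n^{O(k)}\eta^{-3}$ of them uniformly, where $\eta$ is an accuracy parameter.
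2. Evaluate $g$ on each, using the stored estimates of $F$. Use the value $0$ if the permutation is not allowed.
3. Multiply the average by the number of sorted permutations. Store the sum over $K$ as the estimate of $F(W,Y)$.

**Theorem 2.** *For a UCCG $G$, $k\ge1$, and $\delta\in(0,1)$, one can estimate $|\mathcal V_k(G)|$ within a factor $1\pm\delta$ with probability at least $3/4$, and sample $\mathcal V_k(G)$ within total variation distance $\delta$ of uniform, in time $n^{O(k)}\delta^{-O(1)}$.*

*Sketch of Proof.* Lemma 3 makes each average accurate. Relative errors only add up, because the blocks in a product are disjoint. The union over $X$ is handled by the method of Karp, Luby, and Madras (1989). □

## 5 Amplifiers and the Dependence on $k$

**Definition 3.** Clique *reduces* to $\mathcal F_k\in\{\mathcal T_k,\mathcal V_k\}$ if the following holds for every fixed $\varepsilon>0$. A graph $H$ and an integer $r$ can be mapped in polynomial time to a pair $(D,k)$ such that either of the following decides whether $H$ has an $r$-clique:

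- an estimate of $|\mathcal F_k(D)|$ within a factor $\exp(n^{1-\varepsilon})$;
- one sample within total variation distance $1/2$ of uniform on $\mathcal F_k(D)$, with one-sided error and success probability at least $1/4$.

Our reductions share one gadget, made of two overlapping cliques. Such graphs also underlie the slow-mixing example of Bernstein and Tetali (2017).

**Definition 4.** An *amplifier* at a vertex $b$, its *port*, consists of new sets $A$ and $B$ of sizes $t$ and $m$ such that $A\cup B$ and $B\cup\{b\}$ are cliques. The *profile* of an order of $A\cup B$ is the sequence $z_1\le\dots\le z_m$, where $z_i$ counts the vertices of $A$ before the $i$th vertex of $B$. There are $\Gamma=\binom{m+t}{m}$ profiles.

If $b$ comes after $B$, all profiles avoid v-structures. If $b$ comes before $B$, only the zero profile does.

Let $D_0$ be a DAG on $n_0$ vertices, the *core*, and let $k\le n_0^3$. Form $D$ by attaching one amplifier with $t=m=n_0^c$ to each of some ports, oriented in the order $b,B,A$. An amplifier may have an *anchor*, a parent of its port in $D_0$ that is also made a parent of all of $A\cup B$.

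In an orientation, an amplifier is *on* if its port has more than $k$ parents in $B$, and *full* if it has $m$. Let $J$ be the product of $t!\,m!$ over all amplifiers.

**Lemma 4.** *Fix $c\ge5$, let $n_0$ be large, and let $q\ge1$. Suppose that the arcs leaving anchors keep their direction in all members of $\mathcal F_k(D)$.*

1. *If some member has $q$ full amplifiers, then $|\mathcal F_k(D)|\ge J\,\Gamma^q$.*
2. *At most $2^{-m/2}J\,\Gamma^q$ members have fewer than $q$ amplifiers on.*

Since $n\le3n_0^{c+1}$, the gap $2^{m/2}$ exceeds $\exp(2n^{1-\varepsilon})$ for $c>1/\varepsilon$ and large $n_0$. A reduction thus needs only two properties: an $r$-clique yields a member with $q$ full amplifiers, and a member with at least $q$ amplifiers on yields an $r$-clique.

**Theorem 3.** *Clique reduces to $\mathcal V_k$ with $k=r$, even in the chordal case.*

*Sketch of Proof.* Each edge of $H$ gets an amplifier, which can be switched on when both its ends are faulty. The best use of $k$ faulty vertices is a clique. □

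When errors are counted individually, the best pattern is the *staircase* (or antiregular graph) $\Sigma_r$. Its vertices are $1,\dots,2r$, and its $r^2$ edges are the pairs of distinct $i,j$ with $i+j\le2r+1$. Let $H^+$ be $H$ together with $r$ independent vertices adjacent to all of $H$.

**Lemma 5.** *$H^+$ has a subgraph isomorphic to $\Sigma_r$ if and only if $H$ has an $r$-clique.*

**Theorem 4.** *Clique reduces to $\mathcal T_k$ with $k=r$. In the chordal case, it reduces with $k\le4r^3$.*

Consequently, improving Theorem 2 or Proposition 1 to time $f(k)\,n^{o(k)}$ would give a randomized algorithm of the same form for Clique. All these problems are W[1]-hard, since Clique is (Downey and Fellows 1995).

## 6 The Complexity of Noisy V-Structures

We now let $\beta=\beta(n)$ be computable to polynomially many bits in polynomial time.

**Theorem 5.** *Let $0<\varepsilon<1$ and $n^{-2+\varepsilon}\le\beta(n)\le n^{1-\varepsilon}$ for all large $n$. For UCCGs $G$, it is NP-hard to approximate $Z_\beta(G)$ within a factor $\exp(n^{1-\varepsilon})$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation distance $1/2$ of $\mu_\beta$.*

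*Sketch of Proof.* Replace the vertices of $H^+$ by large groups of twins inside one clique, and give each edge an amplifier. Switching on the edge between the $i$th and the $j$th group costs an amount proportional to $i+j-3$. We tune $\Gamma$ so that this pays off exactly when $i+j\le2r+1$. The distribution then concentrates on staircases if there are any. □

The theorem covers every constant error probability $0<p<1/2$. Neither end of its range can be moved by a power of $n$.

**Proposition 4.** *For every DAG $D$, one can approximate $Z_\beta(D)$ with relative error $2^{-n}$, and sample within distance $2^{-n}$ of $\mu_\beta$, in time $n^{O(1+(n\log n)/\beta)}$. For UCCGs and $\beta\le n^{-2-\varepsilon}$, one can approximate $Z_\beta$ within a factor $\exp(n^{1-\varepsilon})$ in polynomial time.*

## 7 Conclusion

Polynomial-time counting tolerates a constant number of wrong v-structures, but a single unreliable vertex makes it #P-complete. In the chordal case, sampling tolerates a constant number of unreliable vertices. Independent errors make sampling intractable in the worst case even when they are almost exponentially rare.

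Two questions remain for the chordal case. Our bounds place the exponent for $\mathcal T_k$ only between $k^{1/3}$ and $k$. We also do not know whether accurate sampling is possible for all $\beta\le n^{-2-\varepsilon}$.

# Appendix: Detailed Proofs

## Proofs of Section 2: Preliminaries

**Proof of Proposition 1.** There are fewer than $n^3$ unshielded triples. For every set of at most $k$ of them, flip their status to obtain a candidate set of v-structures. Orient the edges that it prescribes, discarding the candidate in case of a conflict.

The algorithm of Dor and Tarsi (1992) finds in polynomial time an acyclic extension without further v-structures, if one exists. Keep this extension if its v-structures are exactly the candidate set. The classes of the kept DAGs partition $\mathcal T_k(D)$. Compute their essential graphs (Meek 1995) and apply Fact 1. To sample, first choose a class with probability proportional to its size. □

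## Proofs of Section 3: Counting with One Faulty Vertex

**Proof of Lemma 1.** The new leaves lie on no cycle, and every unshielded triple containing one is centered at $x$. Hence each member of $\mathcal V(D,\{x\})$ has $2^\ell$ extensions, and these form $\mathcal V(D^\ell,\{x\})$.

Any other member of $\mathcal V_1(D^\ell)$ restricts to an orientation whose only faulty vertex differs from $x$, and none of its v-structures contains a new leaf. So either all new leaves are children of $x$, or one of them is the only parent of $x$. Let $a$ count these restrictions, and let $b$ count those in which $x$ is a source. □

**Proof of Theorem 1.** Membership in #P is clear. We reduce from counting independent sets (Provan and Ball 1983). Let $H$ have $h\ge2$ vertices, edge set $E$, and $i_s$ independent sets of size $s$.

Build the split graph $G_t$ from a clique $K=V(H)$ as follows. For each $e\in E$, add $t$ *edge vertices* adjacent to the ends of $e$. Then add a vertex $x$ adjacent to everything. By Lemma 1, the oracle gives
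$$f(t):=|\mathcal V(G_t,\{x\})|=|\mathcal V_1(G_t^2)|-2|\mathcal V_1(G_t^1)|+|\mathcal V_1(G_t^0)|.$$
The vertex $x$ is an end of no unshielded triple. Thus $f(t)$ counts the pairs of an AMO of $G_t-x$ and an ancestral set of it, namely the parents of $x$. Write $\|P\|$ for the number of edges of $H$ inside $P$.

First consider AMOs in which all edge vertices are sinks. They correspond to the orders of $K$. An ancestral set consists of a prefix $P$ and any of the $t\|P\|$ edge vertices with both neighbors in $P$. These AMOs contribute
$$\sum_{P\subseteq K}|P|!\,(h-|P|)!\,2^{t\|P\|}.$$

Now let an edge vertex of $e$ be a non-sink. It points to the later end of $e$, whose parents form a clique. So $e$ consists of the first two vertices of $K$, and no second edge vertex is a non-sink. Each order of $K$ starting with an edge of $H$ has $2t$ such AMOs. Each of them has $3+\sum_{i=2}^h2^{t\|P_i\|-1}$ ancestral sets, where $P_i$ is the prefix of length $i$.

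Altogether,
$$f(t)=\sum_{j=0}^{|E|}(a_j+t\,b_j)\,2^{jt},\qquad a_0=\sum_si_s\,s!\,(h-s)!,$$
with $a_j$ and $b_j$ independent of $t$. The sequences $2^{jt}$ and $t2^{jt}$ form a basis of the solutions of a linear recurrence of order $2|E|+2$. Hence $f(0),\dots,f(2|E|+1)$ determine $a_0$ through a nonsingular linear system.

Apply this to $H$ joined completely to a $q$-clique, for $q=0,\dots,h$. The only new independent sets are $q$ singletons. After subtracting $q\,(h+q-1)!$ and dividing by $q!$, we obtain
$$\sum_{s=0}^hi_s\,s!\,(q+1)(q+2)\cdots(q+h-s).$$
The products are polynomials in $q$ of distinct degrees at most $h$. Interpolation yields every $i_s$. □

**Proof of Proposition 2.** Let $H$ have parts $U_1,U_2$ and $i(H)$ independent sets. Form $H'$ by adding to $U_1$ two vertices adjacent to all of $U_2$, and call the enlarged part $U_1'$. Then $i(H')=i(H)+3\cdot2^{|U_1|}\le4\,i(H)$, so it suffices to approximate $i(H')$.

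Let $D$ orient $H'$ from $U_1'$ to $U_2$ and have one further vertex $x$, a child of all others. Every edge of $H'$ lies in a v-structure centered in $U_2$, so it keeps its direction throughout $\mathcal V(D,\{x\})$. The members of this set therefore correspond to the ancestral sets $P$ of $D-x$. These correspond to the independent sets $(U_1'\setminus P)\cup(U_2\cap P)$, as in Dyer et al. (2004).

By Lemma 1, $2^{-\ell}|\mathcal V_1(D^\ell)|$ differs from $i(H')$ by at most $(\ell+1)\,n!\,2^{-\ell}$. This is exponentially small for a suitable polynomial $\ell$. □

## Proofs of Section 4: Clique-Picking with Faulty Vertices

**Proof of Lemma 2.** Condition (M) says that $v$ is not faulty. If $y\in X$ violates (A), then $v\to y$ and $y$ is an ancestor of $v$, so there is a directed cycle.

Conversely, a chord of a directed cycle yields a shorter directed cycle. A cyclic orientation of $G$ thus contains a directed triangle. As $\xi$ and $\alpha'$ are acyclic, it has the form $x\to u\to v\to x$ or $x\to y\to v\to x$, with $x,y\in X$ and $u,v\notin X$. Both violate (A). □

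**Proof of Proposition 3.** In an orientation counted by $F(W,Y)$, take $s\in S$, $v\in W$, and a shortest path from $s$ to $v$ in $G'[W\cup\{s\}]$. The path is induced and its first edge leaves $s$, so (M) directs it toward $v$. Hence:

$(\ast)$ Every vertex of a block is a descendant of each outside neighbor of the block, along a path that otherwise stays in the block.

Adding the fixed order of $S$ gives an AMO of $G'[S\cup W]$. By $(\ast)$, each of its topological orderings starts with $S$, followed by a vertex adjacent to all of $S$. The clique $K$ from Fact 2 therefore properly contains $S$. So the orientation determines exactly one ancestral $K$ with an allowed $\pi$.

As $K$ meets $W$, it is also maximal in $G'$. As it contains $S$, the components $W'$ of $G'[W\setminus K]$ are blocks. All edges between $K$ and $W'$ point into $W'$.

By $(\ast)$ applied to $W'$, every $v\in W'$ has the same ancestors in $W\setminus W'$. They are the vertices of $\pi$ up to the last neighbor of $W'$. Condition (A) for these ancestors, together with (Y), is exactly (Y) for $Y_{W'}$. The remaining conditions concern only $K\setminus S$ or only one block $W'$.

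Conversely, any $K$, allowed $\pi$, admissible $L$, and choices counted by the $F(W',Y_{W'})$ combine to an acyclic orientation that meets all conditions. In it, $K$ is ancestral with order $(S,\pi)$. This gives a bijection. □

**Proof of Lemma 3.** Every admissible $L$ contains $L_0$ pointwise, so (M) for $L$ implies (M) for $L_0$. Hence $g(K,\pi)=0$ unless $\pi$ is sorted.

Let $\pi$ be sorted. Since $\overline{L_0(u)}\subseteq Y$, the labeling $L_0$ is admissible and contributes $g_0(K)$. No term is larger, because enlarging $Y$ only adds constraints. By (A), the vertices whose label contains a given $x\in X$ form a suffix of $\pi$ restricted to $N(x)$. So there are at most $(n+1)^k$ terms, and they can be enumerated in time $n^{O(k)}$.

A permutation is sorted exactly if each $L_0(v)\cup S$ is a clique and $L_0(v)\subseteq L_0(u)$ whenever $u$ precedes $v$. If one exists, the sets $L_0(v)$ form a chain and divide $K\setminus S$ into at most $k+1$ tiers $T_1,T_2,\dots$. The sorted permutations list the tiers in this order and are arbitrary within each tier.

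Put $Q_i=S\cup T_1\cup\dots\cup T_i$. If some sorted permutation is allowed, then $\mathrm{FP}(K)$ contains no $Q_i$ and no prefix of $S$. Its members strictly between $Q_{i-1}$ and $Q_i$ form a chain, so some $v_i\in T_i$ lies in none of them. Every sorted permutation that starts each tier $T_i$ with $v_i$ is allowed. These make up a fraction of at least $n^{-k-1}$. □

**Proof of Theorem 2.** Assume $k\le n$ and $\eta\le1/n$, and mark estimated quantities with a tilde. We show by induction that $\tilde F(W,Y)$ is within a factor $e^{\eta|W|}$ of $F(W,Y)$.

The blocks $W'$ are disjoint and have at most $|W|-1$ vertices in total. So $\tilde g$ is within a factor $e^{\eta(|W|-1)}$ of $g$. By Lemma 3, the nonnegative variable averaged in Algorithm 1 either vanishes identically or has a maximum of at most $e^2(n+1)^kn^{k+1}$ times its mean. By the Chernoff bound, the average is within a factor $e^\eta$ of that mean, except with probability $\exp(-n^k/\eta)$. This completes the induction. There are $n^{O(k)}$ averages over all $X,\xi,W,Y,K$, so a union bound covers them all.

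To sample $\mathcal V(G,X)$, choose $\xi$ in proportion to its estimated contribution. Treat each pair $(W,Y)$ as follows, starting with the components of $G'$ and $Y=\emptyset$.

1. Choose $K$ in proportion to its estimated contribution.
2. Draw sorted permutations until one is allowed and passes a test with acceptance probability $\tilde g(K,\pi)/(8(n+1)^k\tilde g_0(K))$.
3. Choose $L$ in proportion to its term in $\tilde g(K,\pi)$, and recurse.

By Lemma 3, each trial in step 2 succeeds with probability at least $n^{-O(k)}$. We may therefore stop after $n^{O(k)}/\eta$ trials at negligible cost. Each $(K,\pi,L)$ is chosen with its correct probability up to a factor $e^{O(\eta n)}$, and at most $n$ blocks are visited. The output is thus uniform up to a factor $e^{O(\eta n^2)}$.

Finally, choose a $k$-set $X$ in proportion to the estimate of $|\mathcal V(G,X)|$ and draw $\alpha$ from that set. If $\alpha$ has $j$ faulty vertices, accept it with probability $1/\binom{n-j}{k-j}$. With exact values, the accepted sample is uniform on $\mathcal V_k(G)$, and the acceptance probability is
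$$|\mathcal V_k(G)|\Big/\sum_X|\mathcal V(G,X)|\ \ge\ n^{-k}.$$
Repetition gives both a sample and an estimate. Taking $\eta=\delta\,n^{-Ck}$ for a large constant $C$ achieves the stated accuracy. □

## Proofs of Section 5: Amplifiers and the Dependence on $k$

Throughout, we assume $4\le r\le|V(H)|$ and that $H$ is large.

**Proof of Lemma 4.** No v-structure of $D$ contains a vertex of a set $A\cup B$.

(1) Start with the given member. In each of the $q$ full amplifiers, reorder $A\cup B$ in any of $(m!)^2\Gamma$ ways. This changes no v-structure. It creates no cycle either, since a path through the amplifier runs from the anchor to the port, and these are already joined by an arc. In every other amplifier, permute $A$ and $B$ separately in $(m!)^2$ ways. This is an automorphism of the skeleton that fixes the core, so it preserves the numbers of errors and faulty vertices. We obtain $J\Gamma^q$ distinct members.

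(2) A member is determined by the orientation of the core and, for each amplifier, the orders of $A$ and $B$, the profile, and the number $j$ of parents of the port in $B$. An amplifier that is on has at most $m\Gamma$ choices of $j$ and profile.

Suppose instead that $j\le k$. As $m>2k$, the port points to the last $k+1$ vertices of $B$. If $z_{m-k}>0$, all of these are faulty, which is impossible. So there are at most $(k+1)(m+1)^k$ choices.

The number of members with fewer than $q$ amplifiers on is therefore at most
$$J\,\Gamma^{q-1}\,n_0!\,\big(2(k+1)(m+1)^{k+1}\big)^{n_0}=J\,\Gamma^{q-1}\,2^{O(n_0^4\log n_0)}.$$
The claim follows from $\Gamma\ge2^m$ and $m\ge n_0^5$. □

**Proof of Theorem 3.** Attach a pendant vertex to each vertex of $H$, which creates no $r$-clique. The core consists of the clique $K=V(H)$ and, for each edge $e$, a port $b_e$ that is a child of both ends of $e$. There are no anchors, and $D$ is an AMO of a UCCG. Put $k=r$ and $q=\binom k2+1$.

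Given a $k$-clique, choose the pendant vertex $y$ of one of its vertices $u$, and order $K$ with $y$ first. For the edges of the clique and for $yu$, make the amplifier full and let the port point to both ends. Keep all other ports and amplifiers as in $D$. Only the vertices of the $k$-clique are faulty.

Conversely, take a member with at least $q$ amplifiers on. Let $C$ be its set of faulty vertices in $K$, and let $j=|C|$. The port of an amplifier that is on is faulty if it has a parent in $K$. So all but at most $k-j$ of these ports point to both ends. Call their edges *selected*.

At most one selected edge has an end outside $C$. Indeed, if $v\notin C$ is an end of a selected edge $e$, then all other parents of $v$ are adjacent to $b_e$. Hence $v$ lies on no second selected edge. Moreover, either $v$ is first in $K$, or $v$ is second and $e$ contains the first vertex. Two such edges would thus have the first and the second vertex as their non-faulty ends. Both would contain the first vertex, a contradiction.

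Writing $\|C\|$ for the number of edges of $H$ inside $C$, we get $q\le\|C\|+(k-j)+1$. For $j<k$ we have $\binom j2+k-j<\binom k2$, since $k\ge4$. So $j=k$, and $C$ is a clique of $H$. □

**Proof of Lemma 5.** The vertices $r+1,\dots,2r$ are independent in $\Sigma_r$. Given an $r$-clique of $H$, map $1,\dots,r$ to it and the others to the new vertices. Conversely, $1,\dots,r+1$ form a clique in $\Sigma_r$, and a clique of $H^+$ contains at most one new vertex. □

**Proof of Theorem 4.** *Arbitrary DAGs.* Put $q=k=r$. For each $u\in V(H)$, the core contains
$$p_u\to b_u\leftarrow s_u\to w_u,$$
with port $b_u$ and anchor $p_u$. Add $w_u\to p_v$ for every ordered pair of distinct nonadjacent vertices $u,v$. Give each $p_u$ and each $w_u$ its own $k+2$ further parents of degree one, called *guards*. The order guards, $s$, $w$, $p$, $b$ shows that the core is acyclic.

Reversing the edge of a guard causes $k+1$ errors. With those edges intact, reversing any other edge at $p_u$ or $w_u$ causes $k+2$ errors. So all these edges keep their direction in $\mathcal T_k(D)$.

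If the amplifier of $u$ is on, then $b_u\to s_u$, as otherwise $b_u$ is the center of more than $k$ errors. This gives a directed path from $p_u$ to $w_u$. Two such paths for nonadjacent $u,v$ would close a cycle. Hence the vertices whose amplifiers are on form a clique.

Conversely, for every $u$ in a $k$-clique, make the amplifier full and reverse $s_u\to b_u$. The only errors are the $k$ triples $p_u-b_u-s_u$. A directed cycle would need an arc $w_u\to p_v$ with both $u$ and $v$ in the clique, and no such arc exists.

*The chordal case.* Use the core from Theorem 3 for the graph $H^+$, without pendant vertices, and put $q=r^2$. Order $K$ and identify its vertices with their positions. Suppose that the ports of $q$ edges point to both ends, and that $d_i$ of these edges meet position $i$. The number of v-structures among $K$ and these ports is
$$\sum_i\Big((i-1)d_i+\binom{d_i}2\Big)-q=\sum_i\sum_{s=0}^{d_i-1}(i-1+s)-q.\tag{1}$$
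We subtract $q$ because each port is adjacent to the earlier end of its edge.

The double sum runs over $2r^2$ distinct cells $(i,s)$ of value $i-1+s$. The degrees of $\Sigma_r$ are $2r-i$ for $i\le r$ and $2r-i+1$ for $r<i\le2r$. So $\Sigma_r$ uses all cells of value at most $2r-2$, and $r$ cells of value $2r-1$. It therefore minimizes (1). Let $k\le4r^3$ be this minimum.

Any minimizer has $d_i=2r-i+[i\in I]$ for $i\le2r$, where $I$ is an $r$-subset of $\{1,\dots,2r\}$, and $d_i=0$ beyond $2r$. For $\Sigma_r$, the set $I$ is the upper half. Hence $\sum_iid_i$ is no larger for the minimizer than for $\Sigma_r$. This quantity is the sum of $i+j$ over the edges, and $\Sigma_r$ is the only set of $r^2$ pairs minimizing it. So $\Sigma_r$ is the unique minimizer of (1).

In a member of $\mathcal T_k$, the port of an amplifier that is on has no parent in $K$. Any $q$ such amplifiers thus give a copy of $\Sigma_r$. Conversely, given a copy, place it first in $K$ in staircase order, make its amplifiers full, and let their ports point to both ends. This gives exactly $k$ v-structures. Lemmas 4 and 5 finish the proof. □

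## Proofs of Section 6: The Complexity of Noisy V-Structures

**Proof of Theorem 5.** We reduce from Clique. Let $H^+$ have $h\ge2r$ vertices. Asymptotics refer to $h\to\infty$.

*Parameters.* Put $n=h^{\lceil48/\varepsilon\rceil}$ and $\beta=\beta(n)$. Since $n/\beta\ge h^{48}$, we can choose an integer $s\ge1$ such that
$$\rho=sh^4,\qquad M=sh^8,\qquad\Lambda=\beta\rho M^2=\beta s^3h^{20}$$
satisfy $n/(16h^4)\le\Lambda\le n/h^4$. The lower bound on $\beta$ gives $s\le(n/\beta)^{1/3}\le n/h^{16}$. Consequently,
$$hM\ln n,\qquad \frac{h^2}{\beta s}=\frac{s^2h^{22}}{\Lambda},\qquad n^{1-\varepsilon}\qquad\text{are all }o(\Lambda).\tag{2}$$

Put $m=2n/h^3$ and $\gamma=2r-\frac32$. Then $hM\le m/2$ and $\gamma\Lambda\le m/2$. Increasing $t$ by one multiplies $\Gamma=\binom{m+t}m$ by at most $m+1$, and $\Gamma\ge2^m$ for $t=m$. So we can find $t\le m$ with
$$\exp(\gamma\Lambda)\le\Gamma\le n\exp(\gamma\Lambda).\tag{3}$$

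*The graph.* Take a clique $K$ consisting of disjoint groups $K_u$ of size $M$, one for each vertex of $H^+$. For each edge $e=uv$, put $S_e=K_u\cup K_v$. Add sets $R_e,B_e,A_e$ of sizes $\rho,m,t$, and make $S_e\cup R_e$, $R_e\cup B_e$, and $B_e\cup A_e$ cliques. The graph is connected. It is chordal, as we can eliminate all $A_e$, then all $B_e$, then all $R_e$. It has $O(n/h)$ vertices.

To reach exactly $n$ vertices, join a clique $P$ completely to one vertex of $K$. The extensions of any orientation then have between $|P|!$ and $(|P|+1)!$ times its weight in total. By (2), we may divide by $|P|!$ and ignore the padding. As before, $J$ is the product of $t!\,m!$ over all edges.

*The cost of an edge.* For an order $\pi$ of $K$, let $c_\pi(e)$ count the pairs in which a vertex of $K\setminus S_e$ precedes a vertex of $S_e$. With $\pi(w)$ denoting the position of $w$,
$$c_\pi(e)=\sum_{w\in S_e}\pi(w)-\binom{2M+1}2\le2hM^2 .$$
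If the groups are consecutive and $e$ joins the $i$th and the $j$th, then $c_\pi(e)=M^2(i+j-3)$. Put $\Phi=\sum_{ij\in\Sigma_r}(2r+\frac32-i-j)$.

For every $\pi$ and every edge set $E'$ that is not a copy of $\Sigma_r$, we claim
$$\sum_{e\in E'}\big(\gamma-c_\pi(e)/M^2\big)\le\Phi-\tfrac12 .\tag{4}$$
The left side is largest when $K$ is sorted by nonincreasing degree in $E'$, which can be done with consecutive groups. Each term then equals $2r+\frac32-i-j$. This is at least $\frac12$ on the pairs of $\Sigma_r$ and at most $-\frac12$ on all others, proving (4).

*Lower bound.* Suppose $H^+$ contains a copy of $\Sigma_r$. Order the groups consecutively, starting with this copy in staircase order. For its edges, put $A_e\cup B_e$ in any order before $R_e$, and $R_e$ before $S_e$. For the other edges, use the order $S_e,R_e,B_e,A_e$. This gives at least $J\Gamma^{r^2}$ acyclic orientations.

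All their v-structures are centered in $K$. Exactly $\rho\sum_ec_\pi(e)$ of them have a parent in $K$, where the sum runs over the copy. At most $hM(h\rho)^2=\Lambda/(\beta h)$ have both parents outside $K$. By (3),
$$Z_\beta\ge J\exp\big(\Lambda(\Phi-o(1))\big).\tag{5}$$

*Upper bound.* In an arbitrary acyclic orientation, call $y\in R_e$ *early* if it has fewer than $m/2$ parents in $B_e$. Call $e$ *active* if at most $s$ vertices of $R_e$ are early.

Fix $\pi$, the orders of all $R_e,B_e,A_e$, and the numbers of parents that each $y\in R_e$ has in $S_e$ and in $B_e$. There are at most $J\,n^{hM+3\rho h^2}=J\exp(o(\Lambda))$ choices. They determine the active edges, and only the profiles remain free.

We bound the sum over the profile of each edge separately. Every v-structure charged to $e$ contains exactly one vertex of $R_e$ and none of another $R_{e'}$, so none is charged twice.

Let $e$ be active, let $y\in R_e$ not be early, and let $w\in S_e$. If $y\to w$, then every vertex of $K\setminus S_e$ before $w$ completes a v-structure. If $w\to y$, then the parents of $y$ in $B_e$ complete at least $m/2\ge|K|$ v-structures. Summing over $w$ and $y$ gives at least
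$$(\rho-s)\,c_\pi(e)\ge\rho\,c_\pi(e)-2shM^2$$
v-structures. By (3), the factor contributed by $e$ is at most
$$n\exp\big(\Lambda(\gamma-c_\pi(e)/M^2+2h^{-3})\big).$$

Let $e$ be inactive. More than $s$ vertices of $R_e$ point to the last $m/2$ vertices of $B_e$. With $A_e$, they form at least $s\sum_{i>m/2}z_i\ge\frac s2\sum_iz_i$ v-structures. Profiles are integer partitions. So, with $\theta=\beta s/2$, the factor contributed by $e$ is at most
$$\prod_{i\ge1}\frac1{1-\exp(-\theta i)}=\exp\Big(\sum_{j\ge1}\frac1{j(\exp(\theta j)-1)}\Big)\le\exp\Big(\frac2\theta\Big).$$

Multiply these factors over fewer than $h^2$ edges and apply (2) and (4). The orientations whose active edges do not form a copy of $\Sigma_r$ have total weight at most
$$J\exp\big(\Lambda(\Phi-\tfrac12+o(1))\big).\tag{6}$$

*Deciding Clique.* By Lemma 5, inequality (5) holds if $H$ has an $r$-clique, and otherwise (6) bounds all of $Z_\beta$. By (2), comparing an $\exp(n^{1-\varepsilon})$-approximation with $J\exp(\Lambda(\Phi-\frac14))$ distinguishes the two cases.

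If there is an $r$-clique, the active edges of a sample from $\mu_\beta$ form a copy of $\Sigma_r$ with probability $1-o(1)$. A sampler within distance $1/2$ thus produces a verifiable copy with probability at least $1/4$. This places Clique in RP. □

**Proof of Proposition 4.** Put $k=\lfloor(n\ln n+2n)/\beta\rfloor$. There are at most $n!$ acyclic orientations, so those with more than $k$ errors have total weight at most $\exp(-2n)$. Also, $Z_\beta(D)\ge1$. It therefore suffices to list the classes as in Proposition 1 and weight each by its size times $\exp(-\beta\,\mathrm{err})$, computed to polynomially many bits.

For the second claim, insert the vertices of $G$ in the reverse of a perfect elimination ordering. A vertex whose $d$ earlier neighbors form a clique extends every acyclic orientation in exactly $d+1$ ways. Hence $Z_0(G)$ is an explicit product. Since $\mathrm{err}(\alpha)\le n^3$, we have $\exp(-\beta n^3)Z_0\le Z_\beta\le Z_0$, and $\beta n^3\le n^{1-\varepsilon}$. □
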